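# Simulation of stationary linear Hawkes processes with heavy tails: a second-order correction of the burn-in error

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary linear Hawkes process can be approximated on $[0,\infty)$ by discarding the ancestors born before time $-a$. When the normalized fertility rate is the density of a subexponential law $G$ with finite mean, Bravaccino, Brémaud and Nappo bounded the error by a multiple of $\int_a^\infty\bar G$. Under these assumptions we show that the total variation error is asymptotic to an identified constant times $(\int_a^\infty\bar G^2)^{1/2}$, and that a deterministic correction of the ancestor rate reduces it to $O(\int_a^\infty\bar G^2)$.

If the fertility rate is regularly varying with index $-1-\alpha$, for any $\alpha>0$, the corrected error is asymptotic to an identified constant times $\bar G(a)^2$. In this case no deterministic ancestor rate with $O(a)$ expected ancestors before time $0$ attains a smaller order. For the modified Omori law, the burn-in that guarantees accuracy $\delta$ falls from order $\delta^{-1/(\alpha-1)}$, available for $\alpha>1$, to an explicit multiple of $\delta^{-1/(2\alpha)}$.

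These results hold for unmarked processes and for observed multiplicative marks of finite variance. For regularly varying fertility rates we also find the optimal order when the marks have a regularly varying tail of index $-\gamma$, with $1<\gamma\le2$ and $\gamma(\alpha+1/2)>1$.

## 1 The problem

Let $\{(T_n,Z_n)\}$ be a marked point process on $\mathbb R$, with counting measure $N$. Each mark is independent of the past and distributed as a random variable $Z\ge0$ with $\mathbb EZ=1$. The process is a linear Hawkes process if its stochastic intensity is

$$\lambda(t)=\nu+\sum_{T_n<t}Z_n\,h(t-T_n).\tag{1}$$

Here $\nu>0$, and the fertility rate $h\ge0$ vanishes on $(-\infty,0]$. The choice $Z\equiv1$ gives the unmarked process of Hawkes [8]. Random marks occur in the ETAS model of seismology [16]. We write

$$\bar h=\int_0^\infty h,\qquad H(t)=\int_t^\infty h=\bar h\,\bar G(t),\qquad \beta=\frac1{1-\bar h},\qquad m=\nu\beta,$$

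where $G=1-\bar G$ is the distribution function with density $h/\bar h$.

For $\bar h<1$ the stationary version has a branching construction [9]. Ancestors arrive as a Poisson process of rate $\nu$. Each point $(t,z)$ has children according to a Poisson process of intensity $zh(\cdot-t)$. An ancestor and its descendants form a cluster, of mean size $\beta$, so that $N$ has mean rate $m$.

**Earlier work.** Let $P$ be the law of the stationary marked process restricted to $[0,\infty)$, and let $P_a$ be the corresponding law when the ancestors born before $-a$ are removed. Accuracy is measured by $d(P,P')=\sup_A|P(A)-P'(A)|$.

Let $A_a$ be the event that no removed cluster reaches $[0,\infty)$, and let $T_E$ be the length of a cluster. In the unmarked case, Bravaccino, Brémaud and Nappo [2] start from

$$d(P_a,P)\le\mathbb P(A_a^c)=1-\exp\Big(-\nu\int_a^\infty\mathbb P(T_E>s)\,ds\Big).\tag{2}$$

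For subexponential $G$ with finite mean, their main results (Propositions 6 and 7 there) bound the right side by $1-\exp(-C\int_a^\infty\bar G)$. Since $\mathbb P(T_E>s)\ge1-e^{-H(s)}$, no better estimate of $T_E$ can improve this order, and (2) is vacuous when $G$ has infinite mean. The rates of convergence in [4] and the study of edge effects in [15] also rest on coupling or on counting missing points.

Exact sampling on a bounded window was achieved by Møller and Rasmussen [14] for light tails. A construction in [17, §S6.1] samples a bounded window without any bound on cluster length. Our subject is the question of [2]: how accurate is a finite burn-in on the whole half-line?

**Results.** We estimate the distance between the laws directly. Besides $P_a$, we study the law $\tilde P_a$ obtained from the ancestor rate

$$b_a(t)=\big(\nu+mH(a+t)\big)\mathbf 1_{\{t\ge-a\}}.\tag{3}$$

Proposition 3 bounds $d(\tilde P_a,P)$ for every subcritical $h$ and every $a$. The main results, under the hypotheses listed below, are:

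- the exact asymptotics of $d(P_a,P)$, together with $d(\tilde P_a,P)=O(d(P_a,P)^2)$, under H2 (Proposition 5);
- the exact asymptotics of $d(\tilde P_a,P)$, under H3 and $\mathbb EZ^2<\infty$ (Proposition 7);
- the optimality in order of (3) among deterministic ancestor rates, under H3, H4 and $\gamma(\alpha+1/2)>1$ (Proposition 8).

The term $mH$ is the mean input from a stationary past. It is a known quantity; see for instance [7, equation (1.7)], where such inputs are used for scaling limits. Our contribution is to determine its effect in total variation. Working in a convolution algebra, and splitting an infinitely divisible law into several smoothing factors, are devices from compound Poisson approximation; see Le Cam [13] and Roos [18]. Comparing point processes through an $L^2$ distance between their intensities is also classical [11].

**Preliminaries.** Convolutions are taken on $[0,\infty)$. Put $U=\sum_{n\ge0}h^{*n}$, where $h^{*0}$ is the unit mass at $0$, and

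$$K=U*H=(1-\bar h)\sum_{n\ge1}\bar h^n\,\overline{G^{*n}}.$$

The second equality follows from $G^{*n}*\bar G=\overline{G^{*(n+1)}}-\overline{G^{*n}}$. In particular $K(s)\to0$. The law $G$ is *subexponential* if $\bar G>0$ and $\overline{G^{*2}}\sim2\bar G$.

**Lemma 1** (see [5])**.** *If $G$ is subexponential, then $\bar G(t+u)\sim\bar G(t)$ for each $u$, and $\overline{G^{*n}}\sim n\bar G$ for each $n$. For each $\epsilon>0$, Kesten's bound $\overline{G^{*n}}\le C_\epsilon(1+\epsilon)^n\bar G$ holds. Consequently $K\sim\beta H$ and $K\le CH$.*

We use three facts from [1] about a function $f$ that is regularly varying with index $\rho$:

- $f(xt)/f(t)\to x^\rho$ locally uniformly in $x>0$;
- $f(xt)\le2x^{\rho+\epsilon}f(t)$ for all $x\ge1$ once $t$ is large (Potter);
- $\int_t^\infty f\sim tf(t)/(-\rho-1)$ if $\rho<-1$ (Karamata).

Laws with regularly varying tails are subexponential [5].

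Let $S$ be the sum of the marks in a cluster whose ancestor has mark $Z$. It equals $Z$ plus the sum of a Poisson$(\bar hZ)$ number of independent copies of $S$. Computing moments generation by generation gives

$$\mathbb E[S\mid Z]=\beta Z,\qquad\mathbb ES^2=\beta^3\,\mathbb EZ^2.\tag{4}$$

Condition H1 is always in force. The others are invoked where needed.

**H1** $0<\bar h<1$ and $\mathbb EZ=1$.

**H2** $G$ is subexponential with finite mean, and $\mathbb EZ^2<\infty$.

**H3** $h$ is regularly varying at infinity with index $-1-\alpha$, where $\alpha>0$.

**H4** Either $\mathbb EZ^2<\infty$, in which case we set $\gamma=2$, or $\mathbb P(Z>z)$ is regularly varying with index $-\gamma$, where $1<\gamma\le2$.

The hypotheses of [2] imply H1 and H2. Unspecified constants $c,C>0$ depend only on $\nu$, $h$ and the law of $Z$. Marks are part of the observation. The upper bounds remain true for the times alone.

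## 2 The corrected sample; general bounds

An *ancestor rate* is a locally integrable function $b\ge0$ on $\mathbb R$ which, on $(-\infty,0)$, is the sum of a bounded function and an integrable function. Let $\Pi(b)$ be the law of the marked points in $[0,\infty)$ when the ancestors are Poisson with intensity $b$.

A cluster born at $t$ has on average $U([-t,T-t])$ points in $[0,T]$. This function of $t$ is bounded, vanishes for $t>T$, and has integral $\beta T$. Hence $\Pi(b)$ is carried by locally finite configurations. In this notation

$$P=\Pi(\nu),\qquad P_a=\Pi(\nu\mathbf 1_{[-a,\infty)}),\qquad\tilde P_a=\Pi(b_a).$$

Since $\nu\le b_a\le m$ on $[-a,\infty)$, the corrected ancestors can be generated by thinning a Poisson process of rate $m$.

Consider the finite signed measures on the space of marked configurations in $[0,\infty)$. Multiplication is convolution with respect to superposition, and $\|\cdot\|$ is the total variation norm. This is a commutative Banach algebra, whose unit $1$ is the law of the empty configuration. We have $d(P,P')=\frac12\|P-P'\|$ and $\Pi(b+b')=\Pi(b)\Pi(b')$. Multiplication by a probability measure does not increase the norm.

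Let $Q_t$ be the law of the part in $[0,\infty)$ of a cluster born at $t$. For $f\in L^1(\mathbb R)$ define, setwise,

$$\mu(f)=\int f(t)(Q_t-1)\,dt,\qquad\text{so that}\quad\|\mu(f)\|\le2\|f\|_1.$$

For $f\ge0$, conditioning on the number of ancestors gives $\Pi(f)=e^{\mu(f)}$. Factoring out $\Pi(b\wedge b')$ then gives

$$\Pi(b')=\Pi(b)\,e^{\mu(b'-b)}\qquad\text{whenever }b'-b\in L^1.\tag{5}$$

If $\mu=\mu(f)$ with $f\ge0$, all the exponentials in the following Taylor formulas are probability measures:

$$e^{z\mu}-1=\mu\int_0^ze^{y\mu}dy,\qquad e^{z\mu}-1-z\mu=\mu\int_0^z(e^{y\mu}-1)\,dy=\mu^2\int_0^z(z-y)e^{y\mu}dy.\tag{6}$$

For $s>0$ put $h_s=h(s+\cdot)$, $h_s^+=h_s\mathbf 1_{[0,\infty)}$ and $\mu_s=\mu(h_s)$. The branching property reads $Q_{-s}=\mathbb Ee^{Z\mu_s}$. Set

$$R_s=Q_{-s}-1-\mu_s=\mathbb E\big[e^{Z\mu_s}-1-Z\mu_s\big].$$

By (6), $Q_{-s}-1$ is $\mu_s$ times a probability measure. If $\mathbb EZ^2<\infty$, then also

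$$R_s=\mu_s^2V_s,\qquad V_s=\mathbb E\int_0^Z(Z-y)e^{y\mu_s}dy,\qquad\|V_s\|=\tfrac12\mathbb EZ^2.\tag{7}$$

Splitting $h_s$ at time $0$ gives

$$\mu_s=\mu(h_s^+)+\int_0^sh(s-u)(Q_{-u}-1)\,du.\tag{8}$$

The ancestors born after time $0$ hide small perturbations. To quantify this, let $B_\theta=\Pi(\theta\nu\mathbf 1_{[0,\infty)})$ and $B=B_{1/2}$. Each of $P$, $P_a$ and $\tilde P_a$ is $B^2=B_{1/4}^4$ times a probability measure. Define

$$\eta(s)=\min\Big\{2H(s),\ \Big(\frac2\nu\int_s^\infty h^2\Big)^{1/2}\Big\},\qquad w=U*\eta\le2K.$$

**Lemma 2 (Smoothing).** *If $f\in L^1\cap L^2$ vanishes on $(-\infty,0)$, then $\|B_\theta\mu(f)\|\le(\theta\nu)^{-1/2}\|f\|_2$. Moreover,*

$$\|\mu_s\|\le2K(s),\qquad\|B\mu_s\|\le w(s),\qquad\|B_{1/4}\mu_s\|\le\sqrt2\,w(s).$$

*Proof.* Let $\omega$ have law $B_\theta$, with ancestors at times $t_n$. Mecke's formula [12, Theorem 4.1] gives, for $|F|\le1$,

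$$\int F\,d\big(B_\theta\mu(f)\big)=\mathbb E\Big[F(\omega)\Big(\frac1{\theta\nu}\sum_nf(t_n)-\int f\Big)\Big].$$

The second factor is centred, with variance $\|f\|_2^2/(\theta\nu)$. This proves the first claim, and hence $\|B\mu(h_s^+)\|\le\eta(s)$.

For a probability measure $A$, let $x(s)=\|A\mu_s\|$ and $y(s)=\|A\mu(h_s^+)\|$. Since $\|A(Q_{-u}-1)\|\le x(u)$, equation (8) gives $x\le y+h*x$. As $x$ is bounded, iteration yields $x\le U*y$. Take $A=1$, $B$ and $B_{1/4}$ in turn. ∎

**Proposition 3 (General bound).** *Let $\Psi(x)=\mathbb E\min\{Z^2x^2/4,\ Zx\}$. For every $a\ge0$,*

$$d(\tilde P_a,P)\le m\int_a^\infty\Psi(w(s))\,ds\le\frac{m\,\mathbb EZ^2}4\int_a^\infty w(s)^2\,ds.\tag{9}$$

*When the first integral is finite,*

$$P-\tilde P_a=m\int_a^\infty\tilde P_sR_s\,ds.\tag{10}$$

*Proof.* For $s>a$,

$$b_s-b_a=m\Big(\mathbf 1_{[-s,-a)}-\int_a^sh_u\,du\Big).$$

Indeed, both sides equal $m(H(s+t)-H(a+t))$ for $t\ge-a$. Both equal $\nu+mH(s+t)$ on $[-s,-a)$, and both vanish for $t<-s$. By (5),

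$$\tilde P_s=\tilde P_a\exp\Big(m\int_a^sR_u\,du\Big).$$

Translations are continuous in $L^1$, so $u\mapsto R_u$ is norm continuous. Therefore $\frac d{ds}\tilde P_s=m\tilde P_sR_s$.

Use both forms of the remainder in (6), attaching one factor $B$ to each factor $\mu_s$. Lemma 2 gives

$$\|\tilde P_sR_s\|\le\|B^2R_s\|\le\mathbb E\min\big\{\tfrac12Z^2w(s)^2,\ 2Zw(s)\big\}=2\Psi(w(s)).$$

If the first integral in (9) is finite, $\tilde P_s$ thus converges in norm as $s\to\infty$.

To identify the limit, note that $b_s\to\nu$ boundedly and pointwise. The distance between the restrictions of $\tilde P_s$ and $P$ to $[0,T]$ is at most $\int|b_s(t)-\nu|\,U([-t,T-t])\,dt$, which tends to $0$. The limit is therefore $P$. This proves (10) and (9). ∎

**Remark 1.** The function $w$ solves the scalar renewal equation $w=\eta+h*w$. The bound (9) can thus be computed without a Kesten constant. A closed form for the Omori law is given in Section 4.

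## 3 Towards exact bounds

We now work with the stationary process. Let $\mathcal G$ be the $\sigma$-field generated by its marked points in $[0,\infty)$, and put

$$I=\mathbb E[1/\lambda(0)]\in[1/m,\,1/\nu].$$

For a bounded integrable function $f$ on $[0,\infty)$, define

$$M(f)=\int_0^\infty\frac f\lambda\,(dN-\lambda\,dt),\qquad\Gamma(f)=\int_0^\infty\frac{f^2}{\lambda^2}\,dN,\qquad\Theta(f)=M(f)^2-\Gamma(f).$$

Then $\mathbb EM(f)^2=\mathbb E\Gamma(f)=I\|f\|_2^2$. By the Cauchy–Schwarz inequality,

$$\mathbb E|\Theta(f)-\Theta(f')|\le2I\,\|f-f'\|_2\,\|f+f'\|_2.\tag{11}$$

Limits and uniform integrability below are understood along an arbitrary sequence $a\to\infty$.

**Lemma 4.** *(a) If $f\ge0$ is bounded and integrable on $[0,\infty)$, then $P\mu(f)$ and $P\mu(f)^2$ have densities $\mathbb E[M(f)\mid\mathcal G]$ and $\mathbb E[\Theta(f)\mid\mathcal G]$ with respect to $P$.*

*(b) Assume $\mathbb EZ^2<\infty$ and $\eta\in L^2$. Let $f_a$ be integrable, with $\|f_a\|_\infty\to0$ and $\|f_a\|_2\to\sigma$. Then $M(f_a)$ converges in law to $\mathcal N(0,I\sigma^2)$, the variables $M(f_a)^2$ are uniformly integrable, and $\Gamma(f_a)\to I\sigma^2$ in $L^1$. There are also $\mathcal G$-measurable variables $M_a^\circ$ with $\mathbb E|M(f_a)-M_a^\circ|\to0$.*

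*Proof.* (a) Put $Y=\int f\lambda^{-1}dN$. For $v>0$, the exponential supermartingale of $N$ gives

$$\mathbb E\exp\Big(vY-\int(e^{vf/\lambda}-1)\lambda\,dt\Big)\le1.$$

The integral is at most $ve^{v\|f\|_\infty/\nu}\|f\|_1$, so $Y$ has all exponential moments. For $\theta\ge0$ let

$$L_\theta=e^{-\theta\int f}\prod_{T_n\ge0}\Big(1+\theta\frac{f(T_n)}{\lambda(T_n)}\Big).$$

This is the terminal value of a local martingale dominated by $e^{\theta Y}$, hence of a uniformly integrable martingale.

By Girsanov's theorem for marked point processes [3, 10], the density $L_\theta$ changes the intensity to $\lambda+\theta f$ and preserves both the law of the past and the mark distribution. These data determine the law of the process [10]. Thus $\Pi(\nu+\theta f)=Pe^{\theta\mu(f)}$ has density $\mathbb E[L_\theta\mid\mathcal G]$.

The power series

$$L_\theta=1+\theta M(f)+\tfrac12\theta^2\Theta(f)+\cdots$$

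is dominated termwise by that of $e^{\theta(Y+\|f\|_1)}$, so it converges in $L^1$. Comparing coefficients proves (a).

(b) The stationary process is a factor of an independently marked Poisson process, so it is mixing. Hence $\varrho(t)=\operatorname{Cov}(1/\lambda(0),1/\lambda(t))$ tends to $0$. For every $R>0$,

$$\operatorname{Var}\int\frac{f_a^2}\lambda\,dt\le\|f_a\|_2^4\sup_{|t|>R}|\varrho(t)|+2R\nu^{-2}\|f_a\|_\infty^2\|f_a\|_2^2.$$

It follows that $\int f_a^2/\lambda\,dt\to I\sigma^2$ in $L^2$. The centred variable $\Gamma(f_a)-\int f_a^2/\lambda\,dt$ has variance at most $\nu^{-3}\int f_a^4\to0$. This proves the claim about $\Gamma$.

For real $v$, let $\Phi_a=\int(e^{ivf_a/\lambda}-1-ivf_a/\lambda)\lambda\,dt$. These variables are uniformly bounded and converge in probability to $-v^2I\sigma^2/2$. The associated exponential local martingale is bounded, so $\mathbb Ee^{ivM(f_a)-\Phi_a}=1$. This gives the normal limit. The second moments also converge, which gives uniform integrability.

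Finally let $\zeta(t)=\sum_{T_n<0}Z_nh(t-T_n)$, whose mean is $mH(t)$. The variance formula for the Poisson process of clusters and Minkowski's inequality give $\operatorname{Var}\zeta(t)\le\nu\,\mathbb ES^2\int_t^\infty h^2$. By (4),

$$\mathbb E|\zeta(t)-mH(t)|\le C\eta(t).$$

The process $\lambda^\circ=\lambda-\zeta+mH\ge\nu$ is predictable and $\mathcal G$-measurable. With $M_a^\circ=\int f_a/\lambda^\circ\,dN-\int f_a\,dt$, we obtain

$$\mathbb E|M(f_a)-M_a^\circ|\le C\int|f_a|\eta\le C\|f_a\|_\infty\int_0^R\eta+C\|f_a\|_2\Big(\int_R^\infty\eta^2\Big)^{1/2}.$$

Let $a\to\infty$ and then $R\to\infty$. ∎

The first main result covers the setting of [2].

**Proposition 5 (Subexponential case).** *Assume H2, and let $D(a)=(\int_a^\infty H^2)^{1/2}$. As $a\to\infty$,*

$$d(P_a,P)\sim m\sqrt{\frac I{2\pi}}\;D(a),\qquad d(\tilde P_a,P)\le\big(m\beta^2\,\mathbb EZ^2+o(1)\big)D(a)^2.$$

*Proof.* The second claim follows from (9), the inequality $w\le2K$ and Lemma 1. It therefore suffices to prove the first claim with $d(P_a,\tilde P_a)$ in place of $d(P_a,P)$.

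For each fixed $R$ we have $D(a)^2\ge RH(a+R)^2\sim RH(a)^2$. Hence

$$H(a)=o(D(a)).\tag{12}$$

Let $g^-$ and $g^+$ be the restrictions of $mH(a+\cdot)$ to $[-a,0)$ and $[0,\infty)$. Both are integrable, and $\|g^+\|_2=mD(a)$. By (5),

$$\tilde P_a-P_a-P\mu(g^+)=P_ae^{\mu(g^+)}\big(e^{\mu(g^-)}-1\big)+P_a\big(e^{\mu(g^+)}-1-\mu(g^+)\big)+(P_a-P)\mu(g^+).$$

Use (6) and $P=P_a\,\Pi(\nu\mathbf 1_{(-\infty,-a)})$. The right side has norm at most

$$\|B\mu(g^-)\|+\tfrac12\|B\mu(g^+)\|^2+2\,\mathbb P(A_a^c)\,\|B\mu(g^+)\|.\tag{13}$$

Lemma 2 gives $\|B\mu(g^+)\|=O(D(a))$. It also gives

$$\mathbb P(A_a^c)\le\frac\nu2\int_a^\infty\|Q_{-s}-1\|\,ds\le\nu\int_a^\infty K\longrightarrow0.$$

The last two terms of (13) are thus $o(D(a))$.

For the first term, (8) shows that $u\mapsto Q_{-u}-1$ solves the renewal equation with forcing term $\mu(h_u^+)+R_u$. Since $\mu(g^-)=m\int_0^aH(a-u)(Q_{-u}-1)\,du$, we get

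$$\mu(g^-)=\mu(\ell_a)+m\int_0^aK(a-u)R_u\,du,\qquad\ell_a=m\int_0^aK(a-u)h_u^+\,du.$$

By (7) and Lemmas 1 and 2, $\|R_u\|\le C\bar G(u)^2$. Also $\bar G(a-u)\bar G(u)\le\overline{G^{*2}}(a)\le C\bar G(a)$. The integral containing $R_u$ therefore has norm at most $C\bar G(a)\int_0^\infty\bar G$, which is $o(D(a))$ by (12).

Let $\epsilon_a=\sup_{y\ge a}|\overline{G^{*2}}(y)/\bar G(y)-2|$, so that $\epsilon_a\to0$. For $t\ge0$ and $y=a+t$,

$$\ell_a(t)\le C\int_t^y\bar G(y-x)\,G(dx)\le C\big(\overline{G^{*2}}(y)-\bar G(y)-G(t)\bar G(y)\big)\le C\bar G(y)\big(\epsilon_a+\bar G(t)\big).$$

Thus $\|\ell_a\|_2\le C\epsilon_aD(a)+C\bar G(a)\|\bar G\|_2=o(D(a))$. By Lemma 2, the whole of (13) is $o(D(a))$.

By (12) and $\eta\le2H$, Lemma 4 applies to $f_a=g^+/(mD(a))$. Since

$$\mathbb E\big|M(f_a)-\mathbb E[M(f_a)\mid\mathcal G]\big|\le2\,\mathbb E|M(f_a)-M_a^\circ|\to0,$$

it gives $\|P\mu(g^+)\|\sim mD(a)\sqrt{2I/\pi}$. Dividing by $2$ completes the proof. ∎

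To identify the error of the corrected sample, we need a renewal estimate under regular variation.

**Lemma 6.** *Assume H3. Then $\eta(s)\asymp\sqrt s\,h(s)\asymp H(s)/\sqrt s$ as $s\to\infty$, and $\eta\in L^2$. For bounded measurable $y\ge0$,*

$$y=O(\eta)\ \Rightarrow\ U*y=O(\eta),\qquad y=o(\eta)\ \Rightarrow\ U*y=o(\eta).$$

*In particular $w\asymp\eta$.*

*Proof.* Karamata's theorem gives the first assertions, and shows that $\eta(s)=\sqrt{2/\nu}\,\|h_s^+\|_2$ for large $s$. Since $\eta\in L^2$, we have $\int_0^s\eta=o(\sqrt s)$. Hence

$$\int_{s/2}^sh(v)\eta(s-v)\,dv\le Ch(s)\int_0^s\eta=o(\eta(s)).\tag{14}$$

Dominated convergence on $[0,s/2]$ then gives $h*\eta\sim\bar h\eta$.

Choose $s_0$ and $\theta<1$ such that $h*\eta\le\theta\eta$ on $[s_0,\infty)$. The function $x=U*y$ is bounded and satisfies $x=y+h*x$. If $y\le C\eta$, the finite numbers $c_R=\sup_{s\le R}x(s)/\eta(s)$ satisfy $c_R\le\max\{c_{s_0},\,C+\theta c_R\}$. They are therefore bounded.

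Suppose now that $y=o(\eta)$, and let $l=\limsup x/\eta<\infty$. The values of $x$ on a fixed bounded interval contribute $O(h(s))=o(\eta(s))$ to $h*x(s)$. Hence $l\le\bar hl$, and $l=0$. ∎

Let $W(k)$ be the Wiener integral of $k\in L^2(0,\infty)$, and let $k_x(y)=\alpha(x+y)^{-1-\alpha}$. Define

$$Y_\alpha=\int_1^\infty\big(W(k_x)^2-\|k_x\|_2^2\big)\,dx,\qquad c_\alpha=\mathbb E|Y_\alpha|.$$

We have $c_\alpha\le2\int_1^\infty\|k_x\|_2^2\,dx=\alpha/(1+2\alpha)$. Also $c_\alpha>0$, because $\operatorname{Var}Y_\alpha=2\iint\langle k_x,k_{x'}\rangle^2dx\,dx'>0$.

**Proposition 7 (Exact error of the corrected sample).** *Assume H3 and $\mathbb EZ^2<\infty$. As $a\to\infty$,*

$$d(\tilde P_a,P)\sim\frac{c_\alpha\,m\,I\,\mathbb EZ^2}{4(1-\bar h)^2}\;H(a)^2.$$

*Proof. Step 1: the first-order effect of an old point.* Let $\Delta_s=\mu_s-\beta\mu(h_s^+)$. From (8) and $1-\beta=-\beta\bar h$,

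$$\Delta_s-\int_0^sh(v)\Delta_{s-v}\,dv=\int_0^sh(v)R_{s-v}\,dv+\beta\int_0^sh(v)\,\mu(h_{s-v}^+-h_s^+)\,dv-\beta H(s)\mu(h_s^+).$$

After multiplication by $B$, each term on the right has norm $o(\eta(s))$:

- For the first, $\|BR_u\|\le Cw(u)K(u)=o(\eta(u))$, and Lemma 6 applies.
- For the second, (14) handles $v>s/2$. For $v\le s/2$, the ratio $\|B\mu(h_{s-v}^+-h_s^+)\|/\eta(s)$ is bounded. It tends to $0$ for fixed $v$, by Lemma 2 and $h(y-v)/h(y)\to1$. Dominated convergence applies.
- The third has norm at most $\beta H(s)\eta(s)$.

Iterating the resulting renewal inequality and using Lemma 6 gives $\|B\Delta_s\|=o(\eta(s))$. Consequently

$$\big\|P\big(\mu_s^2-\beta^2\mu(h_s^+)^2\big)\big\|\le\|B\Delta_s\|\big(w(s)+\beta\eta(s)\big)=o(\eta(s)^2).$$

*Step 2: reduction to a quadratic expression.* Since $\|\mu_s\|\to0$, dominated convergence in (7) gives $\|V_s-\frac12\mathbb EZ^2\cdot1\|\to0$. By (10), with one factor $B_{1/4}$ attached to each factor $\mu$,

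$$\|(P-\tilde P_s)\mu_s^2\|\le m\int_s^\infty\|\tilde P_u\,\mu_u^2V_u\,\mu_s^2\|\,du\le Cw(s)^2\int_s^\infty w^2=o(\eta(s)^2).$$

These estimates and Step 1 yield

$$\big\|\tilde P_sR_s-\tfrac12\beta^2\,\mathbb EZ^2\,P\mu(h_s^+)^2\big\|=o(\eta(s)^2).$$

Insert this in (10), noting that $\int_a^\infty\eta^2\asymp H(a)^2$. For large $s$ the function $h_s^+$ is bounded, so Lemma 4(a) gives

$$\frac{d(\tilde P_a,P)}{H(a)^2}=\frac{m\beta^2\,\mathbb EZ^2}4\,\mathbb E\big|\mathbb E[\Xi_a\mid\mathcal G]\big|+o(1),\qquad\Xi_a=\frac1{H(a)^2}\int_a^\infty\Theta(h_s^+)\,ds.\tag{15}$$

*Step 3: the Gaussian limit.* Let $\tau_af(t)=a^{-1/2}f(t/a)$, which is an isometry of $L^2(0,\infty)$. Substituting $s=ax$,

$$\Xi_a=\int_1^\infty\Theta(\tau_ak_{a,x})\,dx,\qquad k_{a,x}(y)=\frac{a\,h(a(x+y))}{H(a)}.$$

We have $k_{a,x}\to k_x$ pointwise, and Potter's bound gives $k_{a,x}(y)\le C(x+y)^{-1-\alpha/2}$ for large $a$. By (11) and dominated convergence, $\Xi_a-\int_1^\infty\Theta(\tau_ak_x)\,dx\to0$ in $L^1$.

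Fix $\epsilon>0$. The map $x\mapsto k_x$ is continuous in $L^2$, and $\int_1^\infty\|k_x\|_2^2\,dx<\infty$. By (11) and its Gaussian analogue, there are finitely many nodes $x_j$ and weights $p_j$, independent of $a$, such that

$$\Xi_a'=\sum_jp_j\Theta(\tau_ak_{x_j}),\qquad Y'=\sum_jp_j\big(W(k_{x_j})^2-\|k_{x_j}\|_2^2\big)$$

satisfy $\limsup_a\mathbb E|\Xi_a-\Xi_a'|\le\epsilon$ and $\mathbb E|Y_\alpha-Y'|\le\epsilon$.

Apply Lemma 4(b) to linear combinations of the $\tau_ak_{x_j}$. It shows that $\Xi_a'$ converges in law to $IY'$, is uniformly integrable, and differs from a $\mathcal G$-measurable variable by a term tending to $0$ in probability. Truncating both variables at a fixed large level then shows that $\mathbb E|\Xi_a'-\mathbb E[\Xi_a'\mid\mathcal G]|\to0$. Thus $\mathbb E|\mathbb E[\Xi_a'\mid\mathcal G]|\to I\,\mathbb E|Y'|$.

Letting $\epsilon\to0$ gives $\mathbb E|\mathbb E[\Xi_a\mid\mathcal G]|\to Ic_\alpha$, and (15) concludes the proof. ∎

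The corrected sample uses on average at most $ma$ ancestors before time $0$. The last main result compares it with every deterministic rate within this budget. A competing rate may place those ancestors anywhere in the past, and it is unrestricted after time $0$.

**Proposition 8 (Optimality).** *Assume H3, H4 and $\gamma(\alpha+1/2)>1$. Put*

$$r(a)=H(a)^2\;\mathbb E\big[Z^2;\ Z\le\sqrt a/H(a)\big].$$

*For all large $a$,*

$$c\,r(a)\le\inf\Big\{d(\Pi(b),P):\ \int_{-\infty}^0b\le ma\Big\}\le d(\tilde P_a,P)\le C\,r(a),$$

*where the infimum is over all ancestor rates. If $\mathbb EZ^2<\infty$, then $r(a)\asymp H(a)^2$.*

*Proof.* Under H4, the function $\mathbb E[Z^2;Z\le y]$ is regularly varying with index $2-\gamma$, and $y\,\mathbb E[Z;Z>y]=O(\mathbb E[Z^2;Z\le y])$; see [6, §VIII.9]. Hence $\Psi(x)\asymp x^2\,\mathbb E[Z^2;Z\le1/x]$ as $x\downarrow0$. The function $r$ is regularly varying with the negative index $1-\gamma(\alpha+1/2)$. Lemma 6 gives $\Psi(w(s))\asymp r(s)/s$, so the upper bound follows from (9) and Karamata's theorem.

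For the lower bound we construct two bounded test functions. The modulus of the ratio of their expectations will not depend on the values of $b$ in $[0,\infty)$.

*Step 1: the test functions.* Let $T\ge\beta^2$ be large and let $\epsilon=T^{-1/2}$. Put

$$u_0=\beta\epsilon^2\mathbf 1_{[0,2T]},\qquad u_1=u_0+i\epsilon\mathbf 1_{[T,2T]},\qquad\check u_j(t)=\int_0^\infty h(y-t)u_j(y)\,dy.$$

For $t\ge0$ and $j=0,1$, define

$$\chi_j(t,z)=\frac{(1-u_j(t))\exp(iz\operatorname{Im}\check u_j(t))}{\mathbb E\exp(-Z\operatorname{Re}\check u_j(t))}.$$

For $t>2T$ we have $\chi_j=1$. On $[0,2T]$,

$$|1-u_j|^2\le(1-\beta\epsilon^2)^2+\epsilon^2\le e^{-2(\beta-1)\epsilon^2}.$$

Since $0\le\operatorname{Re}\check u_j\le(\beta-1)\epsilon^2$, Jensen's inequality bounds the denominator below by $e^{-(\beta-1)\epsilon^2}$. Hence $|\chi_j|\le1$, and the finite product $F_j=\prod_{T_n\ge0}\chi_j(T_n,Z_n)$ satisfies $|F_j|\le1$.

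Let $\varphi_j(t)=\int F_j\,dQ_t$. For $t\ge0$ the branching property gives

$$\varphi_j(t)=\mathbb E\Big[\chi_j(t,Z)\exp\Big(-Z\int h(y-t)(1-\varphi_j(y))\,dy\Big)\Big].$$

On measurable functions from $[0,\infty)$ to the closed unit disc, the right side is a contraction in the supremum norm, with ratio $\bar h$. By construction $1-u_j$ is a fixed point. Thus $\varphi_j=1-u_j$ on $[0,\infty)$, and in particular $\operatorname{Re}\varphi_1=\varphi_0$ there.

For $t<0$, condition on the points $(y,z)$ of the cluster that have $y<0$. Their children in $[0,\infty)$ form a Poisson process, so

$$\varphi_0(t)=\mathbb Ee^{-X_t},\qquad\varphi_1(t)=\mathbb Ee^{-X_t-iY_t},\qquad X_t+iY_t=\sum_{(y,z):\,y<0}z\,\check u_1(y),$$

with $X_t,Y_t\ge0$. The exponential formula for Poisson processes reads $\int F_j\,d\Pi(b)=\exp(-\int b(1-\varphi_j))$. It yields

$$\Big|\int F_1\,d\Pi(b)\Big|=e^{-J(b)}\int F_0\,d\Pi(b),\qquad J(b)=\int_{-\infty}^0b(t)\,\mathbb E\big[e^{-X_t}(1-\cos Y_t)\big]\,dt.$$

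Moreover $\int(1-\varphi_0)\le\int u_0+\mathbb ES\int\check u_0=2\beta^2$, so $\int F_0\,dP\ge e^{-2\nu\beta^2}$. For each $j$, the expectations of $F_j$ under $P$ and $\Pi(b)$ differ by at most $2d(\Pi(b),P)$. Therefore

$$d(\Pi(b),P)\ge\tfrac14e^{-2\nu\beta^2}\big(e^{-J(b)}-e^{-J(\nu)}\big).\tag{16}$$

*Step 2: an upper bound for $J(b)$.* Put $x=H(T)/\sqrt T$. Then $Y_t\le xS$, so

$$1-\cos Y_t\le\min\{2,\,x^2S^2/2\}\le C(e^{-xS}-1+xS).$$

Let $\psi(y)=\mathbb E[e^{-yZ}-1+yZ]$, an increasing function with $\psi\le2\Psi$. Let $v=1-\mathbb Ee^{-xS}\le\beta x$. The branching equation for $S$ reads $1-v=\mathbb Ee^{-Z(x+\bar hv)}$. Rearranging,

$$\mathbb E[e^{-xS}-1+xS]=\beta x-v=\beta\psi(x+\bar hv)\le\beta\psi(\beta x)\le C\,r(T)/T.$$

Hence, with a constant $C_0$ independent of $b$ and $T$,

$$J(b)\le C_0\frac{r(T)}T\int_{-\infty}^0b.\tag{17}$$

*Step 3: a lower bound for $J(\nu)$.* Let $t\in[-2T,-T]$, and let $Z$ be the mark of the ancestor. Its own contribution to $Y_t$ gives, by regular variation,

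$$Y_t\ge\epsilon Z\int_{T-t}^{2T-t}h\ge c\,xZ.$$

For $y<0$ we have $\check u_0(y)\le\beta\epsilon^2H(-y)$. By (4) and Lemma 1,

$$\mathbb E[X_t+Y_t\mid Z]\le Z\big(\beta\epsilon^2K(-t)+\beta x\big)\le C_1xZ.$$

If $Z\le1/(2C_1x)$, the event $\{X_t+Y_t\le1\}$ thus has conditional probability at least $1/2$. On this event $e^{-X_t}(1-\cos Y_t)\ge Y_t^2/(3e)$. Integrating over $t$,

$$J(\nu)\ge c\,Tx^2\,\mathbb E\big[Z^2;\ Z\le1/(2C_1x)\big]\ge c_0\,r(T).\tag{18}$$

Finally take $T=2C_0ma/c_0$. Every $b$ within the budget has $J(b)\le c_0r(T)/2$. Since $r(T)\asymp r(a)\to0$, the lower bound follows from (16) and (18). ∎

**Remark 2.** The inequalities (16)–(18) do not use $\gamma(\alpha+1/2)>1$. Suppose that H3 and H4 hold and that $\liminf r(T)>0$. Letting $T\to\infty$ then shows that $d(\Pi(b),P)$ is bounded away from $0$, uniformly over all $b$ with $\int_{-\infty}^0b<\infty$.

**Remark 3.** Proposition 8 concerns deterministic ancestor rates only, and does not restrict samplers with a random initial condition. Under H2 alone, only the upper bound of Proposition 5 is claimed for the corrected sample.

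## 4 An application to the ETAS model

The Pareto and Burr densities considered in [2] satisfy H3. We work out the modified Omori law

$$h(t)=\bar h\,g(t),\qquad g(t)=\frac{\alpha\kappa^\alpha}{(\kappa+t)^{1+\alpha}},\qquad t>0,$$

with $\alpha,\kappa>0$. The Omori exponent is $p=1+\alpha$. Put

$$q=\alpha+\frac12,\qquad\Lambda=\sum_{n\ge1}n^{q+1}\bar h^{\,n-1},\qquad w_0=\Lambda\bar h\alpha\sqrt{\frac2{\nu\kappa(1+2\alpha)}}.$$

**Proposition 9.** *For this $h$ and every $a\ge0$, the following bounds hold.*

*(a) If $\mathbb EZ^2<\infty$, then*

$$d(\tilde P_a,P)\le C_*\Big(1+\frac a\kappa\Big)^{-2\alpha},\qquad C_*=\frac{\alpha\,\bar h^2\Lambda^2\,\mathbb EZ^2}{4(1+2\alpha)(1-\bar h)}.$$

*Thus $d(\tilde P_a,P)\le\delta$ whenever $a\ge\kappa\big((C_*/\delta)^{1/(2\alpha)}-1\big)$, whatever the value of $\nu$.*

*(b) Let $\mathbb P(Z>z)=(z_0/z)^\gamma$ for $z\ge z_0=(\gamma-1)/\gamma$, where $1<\gamma<2$ and $\gamma q>1$. Then*

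$$d(\tilde P_a,P)\le\frac{4^{1-\gamma}\gamma\,m\kappa\,(z_0w_0)^\gamma}{(2-\gamma)(\gamma-1)(\gamma q-1)}\Big(1+\frac a\kappa\Big)^{1-\gamma q}.$$

*Proof.* Let $f(s)=(1+s/\kappa)^{-q}$. Direct integration gives $\eta\le(w_0/\Lambda)f$.

The value $g^{*n}*f(s)$ is the integral of $f(x_0)g(x_1)\cdots g(x_n)$ over the simplex $x_0+\dots+x_n=s$. The ratio $f/g$ is increasing, so exchanging $x_0$ with the largest coordinate does not decrease the integrand. The largest coordinate is at least $s/(n+1)$. Therefore

$$g^{*n}*f(s)\le(n+1)f\Big(\frac s{n+1}\Big)\le(n+1)^{q+1}f(s).$$

Summing with weights $\bar h^n$ gives $w\le w_0f$.

Part (a) now follows from (9). For (b), use (9) together with

$$\Psi(x)\le\int_0^\infty\min\{z^2x^2/4,\,zx\}\,\gamma z_0^\gamma z^{-1-\gamma}dz=\frac{4^{1-\gamma}\gamma\,(z_0x)^\gamma}{(2-\gamma)(\gamma-1)}.\qquad∎$$

For the unmarked Omori model the results compare as follows.

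| Quantity | Range | Order in $a$ | Burn-in for accuracy $\delta$ |
|---|---|---|---|
| Bound of [2] | $\alpha>1$ | $a^{1-\alpha}$ | $\delta^{-1/(\alpha-1)}$ |
| $d(P_a,P)$, Proposition 5 | $\alpha>1$ | $a^{1/2-\alpha}$ | $\delta^{-2/(2\alpha-1)}$ |
| $d(\tilde P_a,P)$, Propositions 7–9 | $\alpha>0$ | $a^{-2\alpha}$ | $\delta^{-1/(2\alpha)}$ |

For example, take $Z\equiv1$, $\alpha=3/2$, $\bar h=1/2$, $\nu\kappa=1$ and $\delta=10^{-3}$. Then $\Lambda=52$ and $C_*=126.75$, so $a=50\kappa$ suffices for the corrected sample. By contrast, (2) and $\mathbb P(T_E>s)\ge1-e^{-H(s)}$ give $\mathbb P(A_a^c)>10^{-3}$ for every $a\le9\cdot10^5\kappa$.

In the ETAS model with Gutenberg–Richter magnitudes, $Z$ has a Pareto law. By Proposition 8, the best order attainable by a deterministic ancestor rate with budget $ma$ is

$$\begin{cases}a^{-2(p-1)}&\text{if }\mathbb EZ^2<\infty,\\ a^{-2(p-1)}\log a&\text{if the Pareto index is }2,\\ a^{1-\gamma(p-1/2)}&\text{if the Pareto index is }\gamma\in(1,2)\text{ and }\gamma(p-1/2)>1.\end{cases}$$

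The rate (3) attains this order in each case. In the remaining case $\gamma(p-1/2)\le1$, Remark 2 shows that deterministic rates with a finite budget cannot make the error arbitrarily small.
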